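\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[Classifiers for concentric data]
{A short construction of neural network classifiers for concentric data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
    We give a short proof of Ewald's theorem that two classes of data in $\R^{d_0}$
    separated by a simplex can be interpolated by a ReLU network with two hidden layers
    of width at most $d_0+1$. The first layer is read off from the facets of the
    simplex, the other layers depend only on the labels, and the verification is a
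    check of signs.
\end{abstract}

\maketitle

\section{Introduction}

The weights of a trained neural network rarely reveal why it classifies its data
correctly. One way to learn what individual layers can do is to take data with a simple
geometry and write down a classifier by hand. A basic test case is concentric data, where
one class surrounds the other and no hyperplane separates them.

Ewald \cite{ewald25} proved that if one class lies in a $d_0$-simplex and the other lies
outside it, then the data is interpolated by a ReLU network
\begin{align}
    \label{architecture}
    \R^{d_0} \longrightarrow \R^{d_0+1} \longrightarrow \R^{d_2}
    \longrightarrow \R^{2}, \qquad 2 \leq d_2 \leq d_0+1.
\end{align}
That proof uses generalized inverses to rewrite the layers as truncation maps, and
describes these maps by polyhedral cones. It then embeds the data in $\R^{d_0+1}$, builds
a cone over the simplex, and finds a hyperplane separating the truncated classes. The
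last two layers come from a construction of Chen and Ewald \cite{chenewald25}, and the
weights are recovered from cumulative parameters.

In this note, we replace these steps with two applications of the fact that ReLU sends a
vector with no positive coordinate to zero. Each hidden layer sends one class to the
origin:
\begin{align}
    \label{scheme}
    \begin{array}{ccccccc}
        \text{inner class} & \longmapsto & 0 & \longmapsto & e_1 & \longmapsto & y_1,\\
        \text{outer class} & \longmapsto & \text{some coordinate} \geq 1
                           & \longmapsto & 0 & \longmapsto & y_2.
    \end{array}
\end{align}
Here $e_1=(1,0,\dots,0)^T$, and $y_1,y_2$ are the labels. The proof has two parts, and
neither relies on a cited result:
\begin{itemize}
    \item We scale the inequalities defining the simplex so that every point of the
        outer class violates one of them by at least $1$ (Section \ref{sec:tools}).
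    \item We check that \emph{any} second weight matrix with entries at most $-1$ then
        realizes \eqref{scheme} (Section \ref{sec:main}).
\end{itemize}

The freedom in the second layer gives all the widths $d_2$ at once. It also lets us take
every weight matrix of full rank, as the framework of \cite{ewald25} requires. The
classes may be infinite, for example a disk and a surrounding annulus with a triangle
strictly between them.

\subsection*{Related work}
The mechanism in \eqref{scheme} has close precedents, and we do not claim it as new.
First, for threshold activations it is classical to recognize a convex polyhedron with
one neuron per facet followed by a logical gate; see Lippmann \cite{lippmann87}. Our
proof is that argument, normalized so that it applies unchanged to ReLU.

Second, Lee and Ye \cite{leeye23} and Lee, Mammadov and Ye
\cite[Proposition 3.1]{leeetal24} construct a shallow ReLU network, with one neuron per
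facet, which equals $1$ on a polytope and is negative outside a neighborhood of it. They
apply a further ReLU to approximate the indicator function. The existence of a network
\eqref{architecture}, without the rank condition, can be deduced from this. The
construction in \cite{leeetal24} starts from a formula for the volume of the polytope as
a sum over pyramids, for which we have no need.

Finally, the closest argument we know is that of An, Boussaid, Bennamoun and Sohel
\cite[Lemma 4]{anetal17}, which continues \cite{anetal15}. For finite classes, and with
one neuron per outer point, they collapse the inner class to the origin. They then
minimize the sum of the coordinates over the image of the outer class, and use this
minimum to define a separating functional with negative weights. Dirksen, Finke and
Genzel \cite[Section 2]{dirksenetal24} use such functionals as neurons of a second hidden
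layer. We keep the collapse and the negative weights. Our saving over an adaptation of
these arguments is smaller than our saving over \cite{ewald25}: by fixing the scale in
input space, we dispense with the minimization over the transformed data, and with the
finiteness used to make that minimum positive.

\section{Setting and technical tools}
\label{sec:tools}

A ReLU network with two hidden layers sends $x \in \R^{d_0}$ to $x^{(3)} \in \R^{d_3}$,
where
\begin{align}
    \label{neuralnet}
    x^{(1)} = \sigma(W_1 x + b_1), \quad
    x^{(2)} = \sigma(W_2 x^{(1)} + b_2), \quad
    x^{(3)} = W_3 x^{(2)} + b_3.
\end{align}
Here $W_\ell \in \R^{d_\ell \times d_{\ell-1}}$, $b_\ell \in \R^{d_\ell}$, and
$\sigma(t) = \max(t,0)$ is applied to each coordinate. We take $d_3=2$. The network
\emph{interpolates} two classes $\X_1, \X_2 \subset \R^{d_0}$ with labels
$y_1,y_2 \in \R^2$ if $x^{(3)} = y_j$ for all $x \in \X_j$ and $j=1,2$.

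An \emph{$n$-simplex} in $\R^n$ is the convex hull of $n+1$ affinely independent points.
It is compact, has nonempty interior, and is the intersection of $n+1$ closed
half-spaces, one for each facet.

\begin{lemma}
    \label{lem:scale}
    Let $S \subset \R^n$ be an $n$-simplex, and let $Y \subset \R^n$ satisfy
    $\dist(S,Y)>0$. Then there are affine functions $a_1, \dots, a_{n+1}$ on $\R^n$ such
    that $S = \{x : \max_i a_i(x) \leq 0\}$ and $\max_i a_i \geq 1$ on $Y$.
\end{lemma}

\begin{proof}
    Translate so that the origin is interior to $S$, and write the facet inequalities as
    $\langle w_i, x\rangle \leq 1$. For $0<\varepsilon < \dist(S,Y)/\diam S$, the
    enlarged simplex $(1+\varepsilon)S$ misses $Y$, so each $x \in Y$ has
    $\langle w_i, x\rangle > 1+\varepsilon$ for some $i$. Take
    $a_i(x) := (\langle w_i, x\rangle - 1)/\varepsilon$.
\end{proof}

\begin{remark}
    \label{rem:gap}
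    We will apply the lemma to the outer class $Y=\X_2 \subset S^c$. The condition
    $\dist(S,\X_2)>0$ is automatic for a finite data set, and more generally whenever
    $\X_2$ is closed. It is implicit in \cite{ewald25}, where the proof takes the least
    positive value on $\X_2$ of the affine functions defining $S$: if this value exists,
    then the distance is positive, since affine functions are Lipschitz. For arbitrary
    sets the condition cannot be omitted. Indeed, every network \eqref{neuralnet} is
    Lipschitz, so it is necessary for interpolation when $\X_1 = S$ and $y_1 \neq y_2$.
\end{remark}

\section{Application to binary classification}
\label{sec:main}

We first build a classifier from any system of inequalities scaled as in Lemma
\ref{lem:scale}.

\begin{prop}
    \label{prop:signs}
    Let $a(x) = W_1x+b_1$ be an affine map $\R^{d_0} \to \R^{d_1}$ such that
    \begin{align}
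        \label{gap}
        \max_i a_i \leq 0 \ \text{ on } \X_1, \qquad
        \max_i a_i \geq 1 \ \text{ on } \X_2.
    \end{align}
    For $d_2 \geq 1$, let $W_2 \in \R^{d_2 \times d_1}$ have all entries at most $-1$,
    let $W_3 \in \R^{2 \times d_2}$ have first column $y_1-y_2$, and put $b_2 := e_1$,
    $b_3 := y_2$. Then the network \eqref{neuralnet} interpolates the data.
\end{prop}

\begin{proof}
    If $x \in \X_1$, then $x^{(1)} = 0$. Hence $x^{(2)} = e_1$ and
    $x^{(3)} = (y_1-y_2)+y_2 = y_1$.

    If $x \in \X_2$, then the coordinates of $x^{(1)}$ are nonnegative and one of them
    is at least $1$, so every coordinate of $W_2x^{(1)}$ is at most $-1$. Hence
    $x^{(2)} = 0$ and $x^{(3)} = y_2$.
\end{proof}

\begin{remark}
    We used only that $\sigma$ is nondecreasing, vanishes on $(-\infty,0]$, and has
    $\sigma(1)=1$. The same weights therefore work for the threshold function
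    $\mathbf{1}_{t>0}$, and for positive powers of ReLU.
\end{remark}

\begin{remark}
    The proposition also covers the other model in \cite{ewald25}, where $\X_1$ lies in
    a polyhedral cone $\{a_1 \leq 0, \dots, a_m \leq 0\}$ and $\X_2$ is a finite set
    outside it. Multiplying the affine functions $a_i$ by a large constant gives
    \eqref{gap}, with $d_1=m$.
\end{remark}

The main theorem of \cite{ewald25} now follows. We include the rank of the weight
matrices in the statement; the independence of the labels and the bounds on $d_2$ are
used only for that purpose.

\begin{thm}
    \label{thm:main}
    Let $S \subset \R^{d_0}$ be a $d_0$-simplex, and let $\X_1 \subset S$ and
    $\X_2 \subset S^c$ be classes with linearly independent labels $y_1,y_2 \in \R^2$.
    Assume that $\X_2$ is finite or, more generally, that $\dist(S,\X_2)>0$. Then for
    $d_1 = d_0+1$ and every $d_2$ with $2 \leq d_2 \leq d_1$, there is a ReLU network
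    \eqref{neuralnet} which interpolates the data. Its weight matrices can all be taken
    of full rank.
\end{thm}

\begin{proof}
    Lemma \ref{lem:scale} with $Y = \X_2$ gives an affine map $a(x) = W_1x+b_1$
    satisfying \eqref{gap} with $d_1=d_0+1$, and Proposition \ref{prop:signs} gives the
    network.

    To obtain full rank, choose
    \begin{align}
        (W_2)_{ki} := -1-\delta_{ki}, \qquad
        W_3 := \begin{bmatrix} y_1-y_2 & y_2 & 0 & \cdots & 0 \end{bmatrix},
    \end{align}
    where $\delta_{ki}$ is the Kronecker delta. The first $d_2$ columns of $W_2$ form
    the negative definite matrix $-(I+uu^T)$, with $u=(1,\dots,1)^T$, and the first two
    columns of $W_3$ are linearly independent. Finally, $W_1$ is injective, because the
    bounded set $S=\{\max_i a_i \leq 0\}$ is invariant under translation by $\ker W_1$.
\end{proof}

\end{document}
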